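# A Short Proof for Sample-Based Persuasion in Algorithmic Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who keeps an assessment rule secret can still guide decision subjects by recommending actions. Harris et al. model this as Bayesian persuasion. Their main theorem says that a linear program built from samples of the prior yields, in polynomial time, an $\epsilon$-incentive-compatible and $\epsilon$-optimal signaling policy. We give a short proof that uses only Hoeffding's inequality. It labels the samples with optimal recommendations, replaces each recommendation that fails on the sample by a best response, and counts the replacements. We also show that the sample size printed in the original algorithm is too small for the theorem to hold. Our proof uses $O((m\log m+\log(1/\delta))/\epsilon^3)$ samples for $m$ actions and failure probability $\delta$. For large $m$, the algorithm requires order $m\log m/\epsilon^3$.

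## 1 Introduction

Automated assessments decide who obtains a loan, a job, or a place at a university, and the rules behind them are often confidential. A lender may be unable to publish its scoring formula and yet wish to advise an applicant to reduce their debt. Such advice works only if the applicant gains from following it. Harris et al. [4] formulate the design of this advice as a persuasion problem and approximate its solution by sampling.

The difficulty in the analysis is that a rare recommendation receives few samples, so its incentive constraints need not hold on the sample. The simplest earlier proof we know, due to Dughmi and Xu [3] and adapted in [4], prevents this in advance. It sets a probability threshold and constructs a second policy whose signals are all "large or honest". It then proves that this policy is incentive-compatible and nearly optimal, and checks the two kinds of signal on the sample. This note asks: *can one work with the optimal policy itself, and fix only what goes wrong?*

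**Our contributions.**

1. We show that the algorithm of [4] needs one correction. With its printed sample size, which is logarithmic in $m$, it can earn almost $0$ when the optimum is $1$ (Section 3).
2. We prove all the guarantees of [4, Theorem 4.3] for the same algorithm with a corrected, polynomial sample size (Section 4, with the complete proof in Appendix B). The proof has no probability threshold and no second policy for the prior. Its candidate solution is feasible for every sample, and a single lemma bounds the cost of making it so.
3. We show that, for large $m$, our sample size is optimal for this algorithm up to a constant factor (Section 4).

The second item does not depend on the other two.

### 1.1 Related work

**Bayesian persuasion.** The persuasion model is due to Kamenica and Gentzkow [6]. The algorithm, and the symmetry argument for its incentive guarantee, are due to Dughmi and Xu [3], whose analysis uses $O(m^2\epsilon^{-4}\log(m/\epsilon))$ samples. We reproduce their symmetry argument and replace the proof of near-optimality.

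**Sampling equilibria.** Babichenko, Barman and Peretz [1] analyze samples from a correlated equilibrium by a union bound over the $m^m$ maps from actions to actions. We borrow that device. Their guarantee is averaged over recommendations, whereas we need one for each recommendation. We obtain it by a repair step similar in spirit to the conversion of approximate Nash equilibria into well-supported ones [2].

**Lower bounds.** That $\Omega(m)$ samples can be necessary is known for correlated equilibria [1]. Our tight example uses random sign matrices, following an idea of Klein and Young [7].

## 2 Setting and background

We use the model of [4]. A decision subject with features $\mathbf x_0\in\mathbb R^d$ chooses from a set $\mathcal A$ of $m$ actions. Action $a$ costs $c(a)\in\mathbb R$ and shifts the features by $\Delta\mathbf x(a)$. The null action $a_\emptyset$ has no cost and no effect. The assessment rule $\theta$ is drawn from a common prior $\Pi$, and the subject's utility is
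$$u(a,\theta)=\operatorname{sign}\{(\mathbf x_0+\Delta\mathbf x(a))^\top\theta\}-c(a).$$
The decision maker's utility is $v(a)$, normalized to $[0,1]$ as in the proof in [4].

A signaling policy maps $\theta$ to a possibly random recommendation $\sigma\in\mathcal A$. Its value is $\mathbb E[v(\sigma)]$.

**Definition 2.1 (Approximate incentive-compatibility).** A policy is *$\epsilon$-Bayesian incentive-compatible* ($\epsilon$-BIC) for a distribution $P$ if, when $\theta\sim P$,
$$\mathbb E\big[\mathbf 1\{\sigma=a\}\,\big(u(a,\theta)-u(b,\theta)+\epsilon\big)\big]\ge 0\qquad\text{for all }a,b\in\mathcal A. \tag{1}$$

Thus no deviation gains more than $\epsilon$, conditional on the recommendation. BIC means $0$-BIC, and $\mathrm{OPT}$ is the largest value of a BIC policy for $\Pi$.

### 2.1 Persuasion from samples

Two rules lie in the same *region* $R$ if they give the same differences $u(a,\theta)-u(b,\theta)$, which we denote by $D_{ab}(R)$. There are at most $2^m$ regions. Let $\mathrm{LP}(P,\epsilon)$ be the following program, whose variables are probability vectors $p(\cdot\mid R)$, one for each region with $P(R)>0$:
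$$\max\ \sum_{R,a}P(R)\,p(a\mid R)\,v(a)\quad\text{s.t.}\quad\sum_R P(R)\,p(a\mid R)\,\big(D_{ab}(R)+\epsilon\big)\ge0\quad\forall a,b.$$

For any random pair $(\theta,\sigma)$ with $\theta\sim P$, setting $p(a\mid R)=\Pr(\sigma=a\mid\theta\in R)$ turns the objective into $\mathbb E[v(\sigma)]$ and the constraints into (1). So the program computes the best $\epsilon$-BIC policy for $P$. It is feasible, since one can recommend the subject's best action in each region. In particular, $\mathrm{OPT}$ is attained. The case $\mathrm{LP}(\Pi,0)$ is [4, Theorem 4.2].

> **Algorithm 1** ([3, 4]). *Input:* the true rule $\theta$ and a sample size $K$.
>
> 1. Choose $\ell\in\{1,\dots,K\}$ uniformly and set $\theta_\ell=\theta$. Draw the other $\theta_k$ independently from $\Pi$.
> 2. Solve $\mathrm{LP}(\widetilde\Pi,\epsilon)$, where $\widetilde\Pi$ is the empirical distribution of $\theta_1,\dots,\theta_K$. The solver is not given $\ell$.
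> 3. Recommend $\sigma\sim p(\cdot\mid R)$, where $R$ is the region of $\theta$.

Write $V$ for the optimal value in step 2. As in [4], the computed policy is *$\epsilon$-optimal* if $V\ge\mathrm{OPT}-\epsilon$.

## 3 Characterizing the need for more samples

The sample size printed in [4] is $K_0=\lceil 2\epsilon^{-2}\log(2(m^2+1)/\delta)\rceil$. The following example shows that it is too small.

Say that a rule *accepts* an action if that action leads to a positive classification. Any set of non-null actions can be the accepted set of a linear rule. To see this, take $d=m$ and $\mathbf x_0=\mathbf e_m$, and give the non-null actions the shifts $\mathbf e_1,\dots,\mathbf e_{m-1}$. Let the last coordinate of $\theta$ be $-1$, and let each other coordinate be $2$ or $0$ according to whether its action is to be accepted. Small perturbations preserve all signs, so the prior may also be given a density.

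Besides $a_\emptyset$, there are actions $a_1,\dots,a_r$ with $c=v=1$, and actions $b_+,b_-$ with $c=v=0$. Set $v(a_\emptyset)=0$. The prior chooses a *group* $i\in\{1,\dots,r\}$ and a sign $s$, uniformly and independently, and accepts exactly $a_i$ and $b_s$.

**Proposition 3.1.** *Fix $\epsilon,\delta\in(0,1)$. In this example $\mathrm{OPT}=1$, but $V=0$ with probability at least $1-K^2/(2r)$. For $K=K_0$, this probability tends to $1$ as $r\to\infty$.*

*Proof sketch.* Action $a_i$ can be recommended only by pooling both signs of group $i$, and a small sample rarely contains both. The full proof is in Appendix A.

The discrepancy arises in [4, Appendix G], where the constraints of the sampled program are rewritten as
$$\mathbb E\big[\mathbf 1\{\sigma=a\}\,(u(a,\theta)-u(b,\theta))\big]\ge-\epsilon. \tag{2}$$
The program itself imposes (1), whose right-hand side in this form is $-\epsilon\Pr(\sigma=a)$. We prove the theorem for the stronger condition (1). Remark B.2 treats (2).

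## 4 Computing a near-optimal signaling policy

We count drawing a rule and evaluating a utility as single operations.

**Theorem 4.1.** *Let $\epsilon,\delta\in(0,1)$ and*
$$K=\left\lceil\frac{16}{\epsilon^3}\Big(m\ln m+\ln\frac2\delta\Big)\right\rceil .$$
*Then Algorithm 1 takes $\mathrm{poly}(m,1/\epsilon,\log(1/\delta))$ time, its recommendations are $\epsilon$-BIC for $\Pi$, and $V\ge\mathrm{OPT}-\epsilon$ with probability at least $1-\delta$. Moreover, $\mathbb E[v(\sigma)]\ge\mathrm{OPT}-\epsilon$.*

The dependence on $\log(1/\delta)$ is also present in [4], where it is suppressed in the statement.

*Proof sketch.* Label each sample with a recommendation of the optimal policy. If a label is not an $\epsilon$-best response to the samples carrying it, replace it by a best response. The result is always feasible. The relabeled samples gain more than $\epsilon$ on average, although no fixed relabeling gains anything in expectation. Hence any particular relabeling that changes $n$ samples occurs with probability at most $e^{-\epsilon^2n/8}$, and there are only $m^m$ relabelings. The full proof is in Appendix B.

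For large $m$, this argument loses only a constant factor. We prove the following in Appendix C.

**Proposition 4.2.** *Fix $\epsilon\in(0,1/3]$. There are instances with $m=2r+1$ actions and $\mathrm{OPT}\ge2\epsilon$ on which any sample size $K\le r\ln r/(32\epsilon^3)$ gives $\mathbb E[V]\to0$ as $r\to\infty$. In particular, $\Pr(V\ge\mathrm{OPT}-\epsilon)\to0$.*

## 5 Conclusion

Repairing recommendations after sampling removes the need to treat rare signals separately, and it gives the right sample size for Algorithm 1. We close with two comments on scope.

**Other decision rules.** The proof never uses linearity, so it applies to any family of binary classifiers that can be sampled and evaluated.

**Other algorithms.** Proposition 4.2 concerns Algorithm 1 only. We do not determine whether another method can meet the same guarantees with fewer samples.

## A Proof of Proposition 3.1

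Recommend $a_i$ whenever the group is $i$. Given this recommendation, $a_i$, $b_+$ and $b_-$ have expected utility $0$, and all other actions have negative utility. The policy is BIC, so $\mathrm{OPT}=1$.

With probability at least $1-K^2/(2r)$, the samples lie in distinct groups. Suppose they do, and fix $i$. Let $s$ be the sign of the sample in group $i$, or either sign if there is none. On that sample, $u(a_i,\cdot)=0$ and $u(b_s,\cdot)=1$. On every other sample, $u(a_i,\cdot)=-2$ and $u(b_s,\cdot)\ge-1$. All coefficients in the constraint for $(a_i,b_s)$ are therefore negative, and $a_i$ is never recommended. This holds for every $i$, so $V=0$. Finally, $K_0=O(\log r)$. ∎

## B Proof of Theorem 4.1

We use Hoeffding's inequality [5]: if $n$ independent random variables each lie in an interval of length $L$, their average exceeds its expectation by at least $t>0$ with probability at most $e^{-2nt^2/L^2}$. The same bound holds for the lower tail.

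**Running time.** The observed regions are found by comparing $K$ utility vectors of length $m$. The linear program has at most $mK$ variables and $m^2$ incentive constraints, so it can be solved in polynomial time.

**Incentive-compatibility** (following [3]). Whatever the value of $\ell$, the list $\theta_1,\dots,\theta_K$ consists of independent draws from $\Pi$. So, given the list, $\ell$ is uniform and the true rule has distribution $\widetilde\Pi$. The constraints of the program thus say that (1) holds conditionally on the list, and $V$ is the conditional expectation of $v(\sigma)$. Averaging over the list gives (1) for $\Pi$, and also $\mathbb E[v(\sigma)]=\mathbb E[V]$.

**Near-optimality.** Apply an optimal BIC policy independently to each $\theta_k$, obtaining a label $\sigma_k$. Define $f:\mathcal A\to\mathcal A$ as follows. Set $f(a)=a$ if this choice satisfies
$$\sum_{k:\,\sigma_k=a}\big(u(f(a),\theta_k)-u(b,\theta_k)+\epsilon\big)\ge0\qquad\text{for all }b. \tag{3}$$
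Otherwise, let $f(a)$ be an action $b$ maximizing $\sum_{k:\sigma_k=a}u(b,\theta_k)$. Then (3) holds in either case.

Choose $k$ uniformly and recommend $f(\sigma_k)$ at $\theta_k$. Each incentive constraint of this policy is a sum of inequalities (3), over the labels with a given image under $f$. So the policy is $\epsilon$-BIC for $\widetilde\Pi$. Since $v$ takes values in $[0,1]$,
$$V\ \ge\ \frac1K\sum_k v(f(\sigma_k))\ \ge\ \frac1K\sum_k v(\sigma_k)-\frac NK,\qquad\text{where } N=\#\{k:f(\sigma_k)\ne\sigma_k\}. \tag{4}$$

**Lemma B.1.** *For every $t>0$, $\Pr(N\ge t)\le m^m e^{-\epsilon^2t/8}$.*

By the lemma and the choice of $K$, we have $N/K\le\epsilon/2$ except with probability at most $\delta/2$. The variables $v(\sigma_k)$ are independent with mean $\mathrm{OPT}$, so their average is at least $\mathrm{OPT}-\epsilon/2$ except with probability at most $e^{-K\epsilon^2/2}\le\delta/2$. By (4), $V\ge\mathrm{OPT}-\epsilon$ with probability at least $1-\delta$.

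For the last assertion,
$$\mathbb E[N]\le\int_0^\infty\min\{1,m^me^{-\epsilon^2t/8}\}\,dt=\frac{8(m\ln m+1)}{\epsilon^2}\le\epsilon K,$$
so (4) gives $\mathbb E[V]\ge\mathrm{OPT}-\epsilon$. ∎

**Proof of Lemma B.1.** Condition on the labels. The rules remain independent, and $\theta_k$ follows the posterior given $\sigma_k$. Fix a map $g:\mathcal A\to\mathcal A$ with $g(\sigma_k)\ne\sigma_k$ for exactly $n\ge t$ indices $k$. For these indices, consider the gains
$$u(g(\sigma_k),\theta_k)-u(\sigma_k,\theta_k).$$
They are independent. Each has mean at most $0$, because the labeling policy is BIC. Each lies in an interval of length $4$, because the two costs are now constants.

If $f=g$, these gains average more than $\epsilon$, since $f$ changes a label only when a best response beats it by more than $\epsilon$ on average. Hoeffding's inequality gives
$$\Pr(f=g\mid\sigma_1,\dots,\sigma_K)\le e^{-\epsilon^2n/8}\le e^{-\epsilon^2t/8}.$$
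Sum over the at most $m^m$ such maps $g$, and average over the labels. ∎

**Remark B.2.** If (1) is weakened to (2) in both the program and the guarantee, no repair is needed, and $K\ge8\epsilon^{-2}\ln((m^2+1)/\delta)$ gives $V\ge\mathrm{OPT}-\epsilon$ with probability at least $1-\delta$. This sample size has the same order as $K_0$.

Indeed, the variable $\mathbf 1\{\sigma_k=a\}(u(a,\theta_k)-u(b,\theta_k))$ has nonnegative mean. So either it is almost surely nonnegative, or it takes both signs and hence lies in an interval of length $4$. The unrepaired labels therefore violate any given constraint (2) with probability at most $e^{-K\epsilon^2/8}$. Their value falls below $\mathrm{OPT}-\epsilon$ with probability at most $e^{-2K\epsilon^2}$. A union bound gives the claim, and averaging over the list transfers (2) to $\Pi$.

## C Proof of Proposition 4.2

**The instance.** Take $a_\emptyset,a_1,\dots,a_r$ as in Section 3, and actions $b_1,\dots,b_r$ with $c=v=0$. With probability $1-2\epsilon$, the rule accepts nothing. Otherwise, a group $i$ and a vector $s\in\{-1,1\}^r$ are chosen uniformly and independently, and the rule accepts $a_i$ and those $b_j$ with $s_j=1$. Recommending $a_\emptyset$ in the first case and $a_i$ in the second is BIC, so $\mathrm{OPT}\ge2\epsilon$.

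**Bounding $V$.** Call group $i$ *blocked* if there are weights $w_1,\dots,w_r>0$ such that $\sum_jw_j(s_j-\epsilon)>0$ for every sample $(i,s)$ in that group. The quantity $u(a_i,\cdot)-u(b_j,\cdot)+\epsilon$ equals $\epsilon-s_j$ inside the group and is negative outside it. For a blocked group, the $w$-weighted sum of the constraints for $(a_i,b_j)$ thus has only negative coefficients, and $a_i$ is never recommended.

For any group $i$, let $x$ and $y$ be the probabilities, under $\widetilde\Pi$, that $a_i$ is recommended and the rule lies inside or outside the group, respectively. The constraint for $(a_i,a_\emptyset)$ reads $(1+\epsilon)x\ge(1-\epsilon)y$, so $x+y\le3x$. Hence $V$ is at most three times the fraction of samples in unblocked groups. By symmetry,
$$\mathbb E[V]\le3\Pr(\theta_1\text{ lies in an unblocked group}).$$

**Most samples in groups are blocked.** Put $n_0=\ln r/(8\epsilon^2)$. Given that $\theta_1$ lies in a group, the number of other samples in that group is binomial with mean at most $2\epsilon K/r\le n_0/2$. By Chebyshev's inequality, the group has size $n\le n_0$ with probability tending to $1$.

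Condition on the group memberships of all samples, and suppose $n\le n_0$. The sign vectors of this group form an $n\times r$ matrix $(s_{kj})$ of independent uniform signs. Choose
$$w_j=\prod_{k=1}^n(1+2\epsilon s_{kj})>0 .$$
For each $k$, the $r$ variables $w_j(s_{kj}-\epsilon)$ are independent. They have mean $\epsilon$ and second moment at most $2(1+4\epsilon^2)^n\le2\sqrt r$. By Chebyshev's inequality, their sum is nonpositive with probability at most $2/(\epsilon^2\sqrt r)$. A union bound over $k$ shows that the group is unblocked with probability at most $2n_0/(\epsilon^2\sqrt r)$, which tends to $0$.

Therefore $\mathbb E[V]\to0$. Since $\mathrm{OPT}-\epsilon\ge\epsilon$, Markov's inequality gives the last assertion. ∎
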